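# Direct Classification with Probability One

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect data can be classified directly by turning each measurement into a weight and a label. For one-parameter exponential families, we determine exactly which positive sets can be learned this way with probability one. At a single feature, unbounded measurements let the method decide everything that any method can. Over all features, for general classifiers, the set or its complement must be closed and convex, and this holds in any dimension. With Gaussian noise a closed interval can be learned and an open interval cannot.

## 1 Introduction

We study the learning problem of Brown [1]. Each feature $\phi$ has an unknown property $p(\phi)$ in a range $\Theta$. A Borel *positive set* $A\subset\Theta$, neither empty nor all of $\Theta$, defines the target

$$C^*(\phi)=c(p(\phi)),\qquad c(t)=\begin{cases}+1&t\in A\\-1&t\notin A.\end{cases}$$

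The learner sees i.i.d. pairs $(\phi_i,\mu_i)$, where the measurement $\mu_i$ has distribution $P_{p(\phi_i)}$. A fixed *mapping* turns each measurement into a weight $w_i\ge0$ and a label $o_i=\pm1$. We describe it by the *vote* $g(\mu_i)=w_io_i$. The learner minimizes

$$\sum_{i=1}^N w_i\,1\{C(\phi_i)\ne o_i\}\tag{1}$$

over a family of classifiers that contains $C^*$. The mapping *succeeds* for a kind of family if, for every such family, every feature distribution and every measurable $p$, the largest error $P\{C\ne C^*\}$ among the minimizers tends to zero with probability one.

Brown gives a mapping for thresholds, such as a bound $\tau$ on a network's packet loss rate, and remarks that other sets can be assembled from thresholds. His vote has mean zero when $p(\phi)=\tau$, so it never settles on a network that operates at its limit. We ask: **for which positive sets does some mapping succeed?**

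Two lines of work are closest. The first studies a fixed function of one observation through its expectation. It includes identification functions in property elicitation [2] and sums of detectors for separated convex hypotheses [3]. A continuous expectation must vanish somewhere between the two classes, so it cannot settle every value.

The second line allows arbitrary procedures that change with $N$. Le Cam and Schwartz [4] characterized consistent estimation. Cover [5] decided whether a mean is rational, outside a null set, with finitely many errors. Dembo and Peres [6] showed that disjoint $F_\sigma$ hypotheses can be decided with finitely many errors, with a converse under a condition on densities; see [7] for a recent extension. These procedures do not supply a fixed mapping.

This paper allows weights with infinite mean. At a single feature, we show that one fixed sum then matches the whole power of the procedures in [4]–[6] for unbounded exponential families. Over all features we give exact, and much narrower, characterizations. We also replace the variance condition of [1] by a necessary and sufficient one. Proofs are in Appendix A.

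## 2 Votes at a Single Feature

Unless stated otherwise, $\Theta=[a,b]$ with $a<b$, and

$$P_t(d\mu)=e^{t\,x(\mu)-\psi(t)}\,\nu(d\mu),\tag{2}$$

where $x$ is not constant and $\psi$ is finite near $\Theta$. After a monotone change of scale, this covers binomial, Poisson, geometric and Gaussian measurements. Boundedness of $x$ refers to its support.

We assume that $\nu$ has no atoms. For discrete data this means appending a uniform random number to $\mu$, so that the mapping may randomize. The negative results therefore cover randomized mappings too.

At a single feature the family consists of the two constants, and (1) selects the sign of $\sum_i g(\mu_i)$. Brown derives his vote from a ratio estimator

$$\hat h_N=\frac{\sum_{i=1}^N\beta(\mu_i)}{\sum_{i=1}^N\alpha(\mu_i)},\qquad\alpha>0.\tag{3}$$

With integrable $\alpha$ and $\beta$, its limit is a ratio of expectations and is analytic inside $\Theta$. Without integrability, it can estimate everything that is estimable.

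**Theorem 1** *Let $D\subset\Theta$ and $h:D\to R$. If $x$ is unbounded, the following are equivalent.*

1. *Some sequence of estimators converges to $h(t)$ in probability for every $t\in D$.*
2. *On $D$, $h$ is a pointwise limit of continuous functions on $\Theta$.*
3. *For one fixed pair $\alpha,\beta$, (3) converges to $h(t)$ with probability one for every $t\in D$.*

*If $x$ is bounded and $h$ is not constant, any pair satisfying the third statement is integrable.*

**Corollary 1** *Some mapping succeeds at a single feature if and only if $x$ is unbounded and $A$ is both $F_\sigma$ and $G_\delta$.*

Theorem 1 also applies to Cover's problem. Let $D$ consist of the rationals and an $F_\sigma$ set of irrationals of full measure. Both parts are increasing unions of compact sets, so the function equal to $+1$ on the first and $-1$ on the second satisfies statement 2. Hence there is one function of a Gaussian observation whose partial sums are eventually positive for every rational mean in $\Theta$, and eventually negative for almost every irrational one.

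The construction uses rare events. Given that a measurement falls in a suitable rare set, that one measurement locates $t$ as accurately as we wish. This is the gain from postselection, studied for testing in [8]. Heavy weights let ever rarer sets take over the sum, and Erickson's test [9] controls the transitions.

## 3 Votes over All Features

With many features, votes from different property values compete. This matters even when the family of classifiers is finite.

Call $t_0\in[a,b]$ a *pivot* if $c$ is left-continuous at every $t>t_0$ and right-continuous at every $t<t_0$. We also require $t_0=a$ if $x$ is bounded below, and $t_0=b$ if $x$ is bounded above.

**Theorem 2** *Some mapping succeeds for finite families if and only if $A$ has a pivot. Without a pivot, every mapping fails on a problem whose family is the two constant classifiers.*

An open interval inside $\Theta$ has no pivot. Thus success at each single feature need not carry over to the feature space, whichever mapping is chosen.

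We next consider *VC families*: families of finite Vapnik–Chervonenkis dimension that meet the usual measurability conditions [10]. Our counterexamples use countable families. At value $t$, call $(c(t)g)^+$ the *right weight* and $(c(t)g)^-$ the *wrong weight*. The next result does not need (2).

**Theorem 3** *Let $\Theta$ be a connected metric space, and let $P_t$ be continuous in total variation. A mapping succeeds for VC families if and only if*

$$\sup_t E_t(c(t)g)^-<\infty\qquad\text{and}\qquad 0<E_t[c(t)g]\le\infty\ \text{ for all }t.\tag{4}$$

Only the wrong weights need a moment bound, and a first moment is enough. Sufficiency uses one-sided truncation, as in Wald [11]. The main point is necessity, since Theorem 2 might suggest that large wrong weights can always be outvoted by larger right ones.

For the resulting geometry, let $t$ and $x$ in (2) lie in $R^d$, with $\Theta$ compact and convex with nonempty interior. An *escape direction* is a limit of $s_n/|s_n|$, where the $s_n$ lie in the support of $x$ and $|s_n|\to\infty$. Call a set *admissible* if it is the intersection of $\Theta$ with closed half-spaces whose outer normals are escape directions.

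**Theorem 4** *If some mapping succeeds for VC families, then $A$ or $\Theta\setminus A$ is a closed convex set $K$. If $d=1$ or $K$ has an interior point, then $K$ is admissible. Conversely, if $A$ or $\Theta\setminus A$ is admissible, a mapping that depends only on $x$ succeeds for VC families.*

For Gaussian noise in any dimension, the answer is exactly the closed convex sets and their complements. For $d=1$, the admissible sets are the intervals $[l,r]$, with $l=a$ if $x$ is bounded below and $r=b$ if $x$ is bounded above.

Finally, we can exempt boundary values, as the threshold analysis in [1] does. Return to $d=1$. Let $D=\Theta\setminus\partial A$, with the boundary taken in $\Theta$. Let $n(A)$ be the supremum of the number of class changes along finite increasing sequences in $D$.

**Theorem 5** *Suppose $a,b\in D$, and restrict $p$ to values in $D$. Some mapping succeeds for VC families if and only if $n(A)$ is finite and less than the number of support points of $x$. Bounded weights then suffice.*

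Here sufficiency is the classical rule of signs [12]. Necessity shows that unbounded weights add nothing once boundary values are exempt.

## 4 Application

As in [1], let the loss rate $q$ range over $[10^{-9},10^{-3}]$, with $\tau=10^{-6}$ and $T=10^5$. We compare four monitors:

- The *batch* monitor of [1] counts losses among $T$ packets.
- The *timed* monitor reports a Poisson count with mean $Tq$.
- The *gap* monitor counts packets delivered before the first loss.
- The *analog* monitor reports $\log q$ plus Gaussian noise of known variance.

The table gives the strongest of our three levels at which some mapping succeeds, with no values exempt. Here $10^{-9}<\sigma<\tau$. For the gap monitor, $t=\log(1-q)$, so left and right are exchanged.

| Positive set | Batch | Timed | Gap | Analog |
|---|---|---|---|---|
| $q<\tau$ | none | single | VC | VC |
| $q\le\tau$ | none | VC | single | VC |
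| $\sigma<q\le\tau$ | none | finite | single | finite |
| $\sigma\le q\le\tau$ | none | single | single | VC |
| $\sigma<q<\tau$ | none | single | single | single |

The successful threshold mappings are simple. For $q\le\tau$ with the timed monitor, take

$$g(x)=1-\frac{x!\,(T\tau)^{-x}}{(x+1)(x+2)},\qquad E g=1-e^{-Tq}\sum_{x\ge0}\frac{(q/\tau)^x}{(x+1)(x+2)}.$$

The mean is positive up to and including $\tau$, and then jumps to $-\infty$.

For the set $q<\tau$ used in [1], take the gap monitor and

$$g(x)=\frac{(1-\tau)^{-x}}{(x+1)(x+2)}-1.$$

The mean is $+\infty$ for $q<\tau$ and at most $q-1$ otherwise. In both examples the mean wrong weight is at most one, so (4) holds.

## 5 Conclusion

The sets that a fixed mapping can learn are described by Borel complexity at a single feature, by one-sided continuity for finite families, and by convexity for VC families.

Our negative results concern convergence with probability one. We have not characterized the weaker convergence in probability by which [1] defines consistency. The positive results give no rates, and for discrete data the constructions for Theorems 1 and 2 randomize.

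## A Appendix: Proofs of the Characterizations

### A.1 Random walks

Say that a real random variable $Y$ *wins* if sums of i.i.d. copies of it are eventually positive with probability one. For $U,V\ge0$ with $EV>0$, put

$$m_V(k)=E\min(V,k),\qquad J(U,V)=E\left[\frac{U}{m_V(U)};\,U>0\right].$$

Both $m_V(k)$ and $k/m_V(k)$ are nondecreasing. In particular, an event on which $U$ is bounded contributes a finite amount to $J$. We use the following part of Erickson's theorem [9]:

$$EY^+=\infty\ \text{ and }\ J(Y^-,Y^+)<\infty\quad\Longrightarrow\quad Y\text{ wins.}\tag{5}$$

The next lemma adapts the converse part of that theory.

**Lemma 1** *Let $(U_i,V_i)$ be i.i.d. nonnegative pairs with $EV>0$.*

*(a) If, with probability one, $U_n\le V_1+\dots+V_{n-1}$ for all large $n$, then $J(U,V)<\infty$.*

*(b) If $J(U,V)<\infty$, then either both means are finite, or $EV=\infty$ and $m_U(k)/m_V(k)\to0$. In particular, $J(V,V)<\infty$ implies $EV<\infty$.*

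*(c) If $Y$ wins, then either $Y$ is integrable with $EY>0$, or $EY^+=\infty$ and $m_{Y^-}(k)/m_{Y^+}(k)\to0$. In both cases $m_{Y^+}(k)>m_{Y^-}(k)$ for all large $k$.*

*Proof.* (a) Let $T_n=V_1+\dots+V_n$ and $\bar F(s)=P\{U>s\}$. The conditional Borel–Cantelli lemma shows that $Z=\sum_{n\ge0}\bar F(T_n)$ is finite with probability one. Choose $z$ with $P\{Z>z\}\le1/2$.

When the partial sums of $Z$ first exceed $s$, they are at most $s+1$. Since $\bar F$ is nonincreasing, the remainder is bounded by an independent copy of $Z$. Hence $P\{Z>s+1+z\}\le P\{Z>s\}/2$, and $EZ<\infty$.

For $u>0$ let $N_u=\min\{n:T_n\ge u\}$. Wald's identity for the variables $\min(V_i,u)$ gives $m_V(u)EN_u\ge u$. Therefore

$$EZ=\int_{u>0}EN_u\,P\{U\in du\}\ge J(U,V).$$

(b) If $EV<\infty$, then $EU\le EV\cdot J(U,V)$. Otherwise apply dominated convergence, using $\min(U,k)/m_V(k)\le U/m_V(U)$ on $\{U>0\}$.

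(c) The pair $(Y^-,Y^+)$ satisfies (a), so (b) applies. An integrable $Y$ with $EY\le0$ does not win, by the strong law and the recurrence of mean-zero walks. ∎

### A.2 Exponential families and rare events

Let $\kappa=\exp\max_\Theta(|t|+|\psi(t)|)$. For $f\ge0$ and a convex combination $u=\sum\lambda_it_i$ with positive coefficients, Hölder's inequality gives

$$E_uf\le\kappa^2\prod_i(E_{t_i}f)^{\lambda_i}.\tag{6}$$

The family is continuous in total variation. So $E_tf$ is continuous for bounded $f$, and lower semicontinuous for $f\ge0$. If $g$ is integrable at both ends of a segment, dominated convergence makes $E_tg$ continuous on that segment.

Now let $d=1$ and let $x$ be unbounded. We build events in stages $k=1,2,\dots$. At stage $k$ we are given a number $L_k>2$ and a division of $\Theta$ into consecutive closed cells $I_{k1},\dots,I_{kr_k}$.

Choose increasing support points $s_{k1},\dots,s_{kr_k}$ whose gaps and absolute values are at least $L_k$. Keep them at distance more than 2 from all points used earlier. If a pivot is a cell endpoint, we can take them negative for cells to its left and positive for cells to its right.

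Let $F_k$ be a continuous function on $\Theta$ with slope $s_{kj}$ on $I_{kj}$, and let $\ell_{kj}$ be the affine extension of that piece. The gaps between slopes give

$$\ell_{kj}(t)\le F_k(t)-L_k\operatorname{dist}(t,I_{kj}).$$

Subtract a large constant from $F_k$ and its pieces. Since $\nu$ has no atoms, we can then choose events $H_{kj}\subset\{|x-s_{kj}|\le1\}$ with $\nu(H_{kj})=e^{\ell_{kj}(0)}$. All these events are disjoint, and $P_t(H_{kj})$ is within a factor $\kappa$ of $e^{\ell_{kj}(t)}$. Thus

$$P_t(H_{kj})\ge\kappa^{-1}e^{F_k(t)}\quad\text{for }t\in I_{kj},\tag{7}$$

$$P_t(H_{kj})\le\kappa\, e^{F_k(t)-L_k\operatorname{dist}(t,I_{kj})}\quad\text{for }t\in\Theta.\tag{8}$$

The weight of stage $k$ is $W_k=\max_\Theta e^{-F_k}$.

### A.3 Proof of Theorem 1 and Corollary 1

Statement 3 implies statement 1. Given the estimators $\tilde h_N$ of statement 1, the functions $\tan E_t[\arctan\tilde h_N]$ are continuous and converge to $h$ on $D$. This gives statement 2.

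Assume statement 2, with $h_k\to h$, and put $B_k=1+\max|h_k|$. Choose $\delta_k$ so that $h_k$ varies by at most $1/k$ over distances up to $2\delta_k$. Use cells of length at most $\delta_k$, and choose $L_k$ so that

$$r_kB_ke^{-L_k\delta_k}\le2^{-k}.$$

Let $y_{kj}$ be a value of $h_k$ on $I_{kj}$. Set $(\alpha,\beta)=(W_k,W_ky_{kj})$ on $H_{kj}$, and $(\alpha,\beta)=(1,0)$ elsewhere.

Fix $t\in D$ and $0<\epsilon<1$, and let $Y=(h(t)+\epsilon)\alpha-\beta$. For large $k$, every cell within $\delta_k$ of $t$ has $|y_{kj}-h(t)|\le\epsilon/2$, so $Y\ge\epsilon W_k/2$ on its event. By (7), each such stage contributes at least $\epsilon/(2\kappa)$ to $E_tY^+$, which is therefore infinite. Also,

$$m_{Y^+}(W_k)\ge\epsilon W_ke^{F_k(t)}/(2\kappa).$$

On the other events of stage $k$, we have $Y^-\le(|h(t)|+B_k)W_k$. By (8), they contribute to $J(Y^-,Y^+)$ at most

$$\frac{2\kappa^2}{\epsilon}(|h(t)|+B_k)\,r_ke^{-L_k\delta_k}=O(2^{-k}).$$

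On the early stages, and outside all stages, $Y^-$ is bounded. By (5), $Y$ wins, so eventually $\hat h_N<h(t)+\epsilon$. The lower bound is symmetric. This proves statement 3.

Now let $x$ be bounded, so that the $P_t$ have bounded density ratios. Suppose $g$ wins under $P_s$ and $-g$ wins under $P_t$. Then $g$ is integrable. Otherwise Lemma 1(c) would make $m_{g^-}/m_{g^+}$ tend to zero under $P_s$ and to infinity under $P_t$, which the bounded ratios forbid. If $h(s)<h(t)$, apply this to $g=\tau\alpha-\beta$ for two values of $\tau$ strictly between them. It follows that $\alpha$ and $\beta$ are integrable.

For the corollary, recall that $c$ is a pointwise limit of continuous functions exactly when $A$ is both $F_\sigma$ and $G_\delta$. If $x$ is unbounded, apply the theorem to $h=c$ and take $g=\beta$. Conversely, a successful vote is an estimator of $c$. If $x$ is bounded, a successful $g$ is integrable. Then $E_tg$ is continuous, never zero, and takes both signs, which is impossible. ∎

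### A.4 Proof of Theorem 2

Let $\Delta=\{C\ne C^*\}$. The objective (1) at $C$, minus its value at $C^*$, is

$$\sum_{i=1}^N Y_i1_\Delta(\phi_i),\qquad Y_i=C^*(\phi_i)g(\mu_i).\tag{9}$$

**Sufficiency.** We construct $g$ so that $Y=c(t)g(\mu)$ wins when $t$ is drawn from any distribution $G$ on $\Theta$. Conditioning on $\Delta$ then shows that each classifier with positive error eventually loses to $C^*$. For a finite family this is enough.

By left-continuity, the maximal intervals of constancy of $c$ in $(t_0,b]$ are nondegenerate and contain their right endpoints. There are countably many. In each, take all intervals $[y,r]$ with $y<r$, where $y$ is a rational point of the interval and $r$ is its right endpoint. Make the mirror choice to the left of $t_0$, and add $\{t_0\}$. Call these sets *blocks* and enumerate them. Every $t>t_0$ has a block with $t_0<y<t\le r$.

At stage $k$, choose $\delta_k\le1/k$ smaller than a quarter of every distance between blocks of opposite class among the first $k$. Use cells of length at most $\delta_k$, with $t_0$ as a cell endpoint. A cell within $\delta_k$ of one of these blocks is labeled with that block's class. The other cells are labeled $+1$. Choose $L_k$ so that $r_ke^{-L_k\delta_k}\le2^{-k}$. On $H_{kj}$ let $g$ be $W_k$ times the label of $I_{kj}$, and let $g=0$ elsewhere.

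Fix $G$ and put $Z_k=\int e^{F_k}dG$. If the largest support point $t^+$ of $G$ exceeds $t_0$, take a block $[y,r]$ with $y<t^+\le r$. Put $\eta=(t^+-y)/2$ and $\gamma=G([y+\eta,t^+])>0$. Since $F_k$ has slope at least $L_k$ to the right of $t_0$,

$$e^{F_k(t)}\le\gamma^{-1}e^{-L_k\eta}Z_k\qquad\text{for }t_0\le t\le y.$$

Do the same on the left if the smallest support point is below $t_0$. Let $S$ be the union of the chosen blocks and $\{t_0\}$. For some fixed $\eta>0$,

$$\int_{\Theta\setminus S}e^{F_k}dG=O(e^{-L_k\eta})Z_k.$$

For large $k$, (7) shows that stage $k$ gives a right vote with probability at least $Z_k/(2\kappa)$. By (8), it gives a wrong vote with probability at most

$$\kappa r_k\left(e^{-L_k\delta_k}+O(e^{-L_k\eta})\right)Z_k=O(2^{-k})Z_k.$$

Its contribution to $J(Y^-,Y^+)$ is at most the second probability divided by the first, and these ratios are summable. Since $W_kZ_k\ge1$, we also have $EY^+=\infty$. By (5), $Y$ wins.

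**Necessity.** Suppose there is no pivot, but $g$ succeeds whenever the family is the two constants. By Corollary 1, $x$ is unbounded. Up to reflection, one of the following holds:

- There are $s<t$ such that $c$ is not right-continuous at $s$ and not left-continuous at $t$.
- The statistic $x$ is bounded below, and $c$ is not left-continuous at some $t$. In this case put $s=a$.

Write $m_k^\pm(u)=E_u\min(g^\pm,k)$ and $M_k=m_k^++m_k^-$. We may assume that, for some constant $B$ and an infinite set of integers $k$,

$$M_k(u)\le BM_k(t)\qquad\text{for all }u\in[s,t].\tag{10}$$

In the first case, reflect if necessary so that $M_k(s)\le M_k(t)$ infinitely often, and use (6). In the second case, $dP_u/dP_t$ is uniformly bounded for $u\le t$. All limits in $k$ below are along this infinite set.

Exchanging the classes if necessary, let $c(t)=+1$. Take $u_j\uparrow t$ with $u_j>s$ and $c(u_j)=-1$. If $g$ were integrable at $t$, (10) would make it integrable at $s$. Its mean would then be continuous on $[s,t]$, negative at each $u_j$ and positive at $t$, which is impossible. So Lemma 1(c) gives $m_k^-(t)=o(M_k(t))$.

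By (6) and (10), $m_k^-(u_j)=o(M_k(t))$ for each fixed $j$. Since $-g$ wins at $u_j$, Lemma 1(c) gives the same for $m_k^+(u_j)$. The continuous functions $d_k=(m_k^+-m_k^-)/M_k(t)$ therefore satisfy

$$|d_k|\le B\text{ on }[s,t],\qquad d_k(t)\to1,\qquad d_k(u_j)\to0\text{ for each }j.$$

We finish with a gliding hump argument. Choose geometric probabilities $\gamma_i$ with $B\sum_{l>i}\gamma_l\le\gamma_i/4$. Given $v_1,\dots,v_{i-1}$ among the $u_j$, choose $k_i>k_{i-1}$ such that

$$d_{k_i}(t)>3/4,\qquad\Big|\sum_{l<i}\gamma_ld_{k_i}(v_l)\Big|\le\gamma_i/4.$$

By continuity, choose $v_i$ among the $u_j$ with $d_{k_i}(v_i)>3/4$. Then $\sum_l\gamma_ld_{k_i}(v_l)>0$ for every $i$.

Give feature $l$ probability $\gamma_l$ and property $v_l$. The target is the constant $-1$, yet $m_{g^+}(k_i)>m_{g^-}(k_i)$ for all $i$. By Lemma 1(c), $-g$ does not win, so the mapping fails. ∎

### A.5 Proof of Theorem 3

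**Sufficiency.** Take $Y$ as in (9). By (4), $EY^-<\infty$, and $e_k(\phi)=E[\min(Y,k)\mid\phi]$ increases to a limit in $(0,\infty]$.

Fix $\epsilon>0$. There is $\eta>0$ with $P\{e_k\le\eta\}<\epsilon/2$ for all large $k$. Also, $Ee_k^-\to0$ by dominated convergence. So for one fixed $k$,

$$E[\min(Y,k)1_\Delta]\ge\eta\epsilon/4\qquad\text{whenever }P(\Delta)\ge\epsilon.$$

The disagreement sets form a VC class. The strong law holds uniformly over products of one integrable variable with the indicators of such a class [10, Sections 2.4 and 2.6]. Hence (9) is eventually positive for all these $\Delta$ at once, and no minimizer has error $\epsilon$ or more.

**Necessity.** Success at a single feature shows that $c(t)g$ wins under every $P_t$. Fix any $t'$ and define

$$m(k)=E_{t'}\min((c(t')g)^+,k),\qquad J_t=E_t\left[\frac{(c(t)g)^-}{m((c(t)g)^-)};\ c(t)g<0\right].$$

We first show that

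$$\sup_tJ_t<\infty.\tag{11}$$

Let $G$ be any discrete distribution on $\Theta$. With probability $1/2$, let $\phi=2$ and $p(\phi)=t'$. Otherwise let $\phi$ be uniform on $[0,1]$, with $p$ chosen so that $p(\phi)$ has distribution $G$. The family consists of $C^*$ and its reversals on the sets $\{2\}\cup I$, where $I\subset[0,1]$ is an interval with rational endpoints. This is a countable VC family.

Every reversal has error at least $1/2$, so eventually all of them are strictly worse than $C^*$. If $\phi_n\in[0,1]$, choose $I$ to contain $\phi_n$ and no earlier sample. Then (9) gives, for all large $n$,

$$Y_n^-1\{\phi_n\le1\}\le\sum_{i<n}Y_i^+1\{\phi_i=2\}.$$

Lemma 1(a) yields $\int J_t\,dG<\infty$. Since $G$ was arbitrary, (11) follows.

By connectedness, we can choose $t'$ to be a limit of points of the opposite class. Say $c(t')=+1$. Let $f=g^+/m(g^+)$ where $g>0$, and let $f=0$ elsewhere. At points of the opposite class, $E_tf=J_t$. Lower semicontinuity and (11) give $E_{t'}f<\infty$.

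By Lemma 1(b), $E_{t'}g^+<\infty$. This number bounds $m$, so

$$E_t(c(t)g)^-\le J_t\,E_{t'}g^+.$$

This proves the first part of (4). The second part follows from Lemma 1(c). ∎

### A.6 Proof of Theorem 4

**Convexity.** Let $K_+$ and $K_-$ be the closed convex hulls of $A$ and $\Theta\setminus A$. By (4), (6) and lower semicontinuity, $E_tg^-$ is bounded on $K_+$ and $E_tg^+$ is bounded on $K_-$.

On the convex set $K_+\cap K_-$, the mean of $g$ is therefore finite and continuous along segments. By (4), it is nonzero with sign $c(t)$. So $c$ is constant there, say $+1$. A point of $K_+\setminus A$ would lie in this intersection and have class $-1$. Hence $A=K_+$, and we write $K$ for this set.

**Admissibility.** Let $h_K(u)=\max_{t\in K}t\cdot u$, and let

$$\hat K=\{t:\ t\cdot u\le h_K(u)\text{ for every escape direction }u\}.$$

Suppose $t\in\Theta\setminus K$ is interior to $\hat K$. The escape directions form a compact set. So there are finitely many $t_i\in K$ with $\max_i(t_i-t)\cdot u>0$ on a neighborhood of that set. It follows that $t\cdot x\le\max_it_i\cdot x$ on the support outside a ball, and hence $P_t\le B\sum_iP_{t_i}$ for some $B$. Thus $g^-$ is integrable at $t$. So is $g^+$, since $t\in K_-$.

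Follow a segment from $t$ toward $K$, stopping at its first point $t'$ in $K$. Then $t'\in K_+\cap K_-$, so the mean of $g$ is continuous on $[t,t']$. It is negative before $t'$ and positive at $t'$, a contradiction.

Therefore $\Theta\cap\operatorname{int}\hat K\subset K$. If the left side is nonempty, it is dense in $\Theta\cap\hat K$, so $K=\Theta\cap\hat K$. This applies whenever $K$ has an interior point. If $d=1$ and the left side is empty, then $\Theta\cap\hat K$ is a single point and again equals $K$.

**Construction.** Let $A=K$ be admissible. For the complement, negate the vote. Choose support points $s_n$, more than 2 apart and with $|s_n|\ge n$, whose directions have every escape direction as a subsequential limit. Put $H_n=\{|x-s_n|\le1\}$ and

$$f=\sum_n\frac{e^{-h_K(s_n)}}{n^2\,\nu(H_n)}1_{H_n},\qquad g=1-\frac{f}{4\kappa}.$$

The mean $E_tf$ is within a factor $\kappa$ of $\sum_nn^{-2}e^{t\cdot s_n-h_K(s_n)}$. On $K$ it is at most $2\kappa$.

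For $t\notin K$, some escape direction has $t\cdot u>h_K(u)$. Along a subsequence, the exponents then exceed a positive multiple of $n$, so $E_tf=\infty$. Since $g^+\le1$ and $g^-\le f/(4\kappa)$, (4) holds. ∎

### A.7 Proof of Theorem 5

Write $\Lambda(t)=\int ge^{tx}d\nu$. We use Laguerre's rule of signs [12]: the Laplace transform of a nonzero, compactly supported signed measure with at most $n$ sign changes has at most $n$ real zeros, counted with multiplicity.

**Sufficiency.** Let $n=n(A)$. The set $D$ splits into $n+1$ consecutive runs of constant class, separated by points $z_1<\dots<z_n$ of $\partial A$. Choose $n+1$ disjoint bounded intervals in which $x$ falls with positive probability. Some nonzero combination $g$ of their indicators has $\Lambda(z_1)=\dots=\Lambda(z_n)=0$.

By the rule of signs, these zeros are simple and there are no others. So $g$ or $-g$ satisfies (4) on $D$, and the sufficiency proof in A.5 applies.

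**Necessity.** Since $x$ is not constant, we may assume $n(A)\ge2$. Take $t'\in D$ between two points of $D$ of the opposite class. The necessity proof in A.5 applies on $D$, with (6) supplying $E_{t'}f<\infty$ in place of lower semicontinuity. So (4) holds on $D$.

If $x$ has finite support, the density ratios are bounded, so $g$ is integrable everywhere. The rule of signs then gives the stated bound.

It remains to exclude $n(A)=\infty$. In that case compactness gives a point $r$ approached from one side, say the left, by points of $D$ of both classes. Since $r\in\partial A$, we have $r<b$. By (4) and (6), $\Lambda$ is finite and analytic on some interval $(r-\epsilon,r)$. It changes sign arbitrarily near $r$, so by Rolle's theorem each of its derivatives has zeros accumulating at $r$.

Say $c(b)=+1$, so that $E_bg^-<\infty$. Then $\Lambda=\Lambda_0-\Lambda_1$, where

$$\Lambda_0(t)=\int_{x\ge0}g^+e^{tx}d\nu$$

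and $\Lambda_1$ is analytic near $r$. Taking limits along the zeros of each derivative, monotone convergence gives

$$\int_{x\ge0}g^+x^je^{rx}d\nu=\Lambda_1^{(j)}(r)\qquad\text{for all }j\ge0.$$

As in Pringsheim's theorem, summing the Taylor series shows that $\Lambda_0$ is finite slightly beyond $r$. Thus $\Lambda$ is analytic across $r$, where its zeros accumulate. It must vanish identically, which contradicts (4). ∎
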